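# An approximation scheme for chance-constrained multiple knapsack problems with independent normal weights and comparable confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple knapsack problem with independent normally distributed item weights, where each knapsack has its own capacity and its own confidence level. Each chance constraint is a second-order cone constraint whose safety factor depends on the confidence level. The same constraints describe the distributionally robust problem with known means and a known diagonal covariance matrix. When the number of knapsacks is part of the input, existing methods give the approximation ratio $1-1/e-\varepsilon$.

We give a deterministic polynomial-time approximation scheme, assuming that the ratio of the largest to the smallest safety factor is bounded by a constant. This holds for a common confidence level, and for arbitrary levels in a fixed closed subinterval of $(1/2,1)$. The capacities and the number of knapsacks are unrestricted, and no constraint is relaxed. The main tool is a rounding theorem for ordinary knapsack constraints whose item orders have a single-crossing property. We also show that if all pairs of weights have the same fixed correlation in $(0,1)$, no such scheme exists unless P = NP, even for identical knapsacks.

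**Keywords** Chance-constrained multiple knapsack problem · Approximation scheme · Integer second-order cone programming · Distributionally robust optimization

## 1 Introduction

The multiple knapsack problem (MKP) is a basic model for distributing tasks over limited resources. There is a set $N:=\{1,\dots,n\}$ of items with profits $p_j$ and weights $a_j$, and a set $M:=\{1,\dots,m\}$ of knapsacks with capacities $b_i$. Disjoint sets of items of maximum total profit are to be placed in the knapsacks. Kellerer [14] gave a polynomial-time approximation scheme (PTAS) for equal capacities. Chekuri and Khanna [4] obtained a PTAS for arbitrary capacities, and Jansen [13] improved its running time. Unless P = NP, there is no fully polynomial scheme even for two knapsacks [4].

When the weights are random, it is natural to require that knapsack $i$ overflows with probability at most $1-\rho_i$. Kleinberg et al. [16], Goel and Indyk [9] and De [6] designed approximation algorithms for such constraints under several classes of distributions. For one knapsack and independent normal weights, Goyal and Ravi [10] gave a PTAS. Shabtai et al. [21] gave a fully polynomial scheme that relaxes the constraint, and Kim and Lee [15] derived a $1/2$-approximation from a non-convex relaxation. Cohen et al. [5] obtained constant ratios for the corresponding bin packing problem, motivated by cloud computing.

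Another line of work reduces one uncertain knapsack to many ordinary ones. Han et al. [11] did so through a polyhedral approximation of an ellipsoidal uncertainty set. Ryu and Park [20], whose paper is our starting point, refined the approximation and obtained an exact pseudo-polynomial algorithm. They asked whether this approach extends to other stochastic and distributionally robust problems, and to non-diagonal covariance matrices.

We take up both questions for the chance-constrained MKP:

$$
\begin{aligned}
\textbf{(CMKP)}\quad \text{maximize}\ \ & \sum_{i\in M}\sum_{j\in S_i}p_j\\
\text{subject to}\ \ & \mathrm{Prob}\Big\{\sum_{j\in S_i}a_j\le b_i\Big\}\ge\rho_i,\quad\forall i\in M,\\
& S_1,\dots,S_m\subseteq N\ \text{pairwise disjoint}.
\end{aligned}
$$

For independent normal weights, the separable assignment algorithm of Fleischer et al. [8], combined with [10], gives the ratio $1-1/e-\varepsilon$. We know of no better published ratio when $m$ is part of the input.

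The schemes for the MKP rely on one order of the items by weight. Here an item has both a mean and a variance. Each knapsack can be replaced by an ordinary one, but the replacements order the items differently. Knapsacks with different confidence levels need not be comparable either. A second coordinate is often fatal: two-dimensional vector packing has no asymptotic PTAS unless P = NP [23, 19].

We prove that **(CMKP)** with independent normal weights nevertheless has a PTAS whenever the safety factors $\Phi^{-1}(\rho_i)$ are positive and within a constant ratio of each other. The proof uses the fact that two items, or two knapsacks, change their order at most once along the family of ordinary constraints. We solve a linear program that excludes conflicts only between nearby members of this family. The remaining conflicts can then be repaired, at small cost, by bipartite matching.

Section 2 introduces the ordinary constraints and their orders. Section 3 proves the matching result, and Section 4 derives the rounding theorem. Section 5 constructs the linear program, and Section 6 completes the scheme. Section 7 proves inapproximability for correlated weights. Section 8 lists remaining questions.

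## 2 Chance constraints and families of ordinary knapsack constraints

Let $\hat a_j\ge0$ and $v_j=\sigma_j^2$ be the mean and variance of $a_j$. For a vector such as $v$, we write $v(S):=\sum_{j\in S}v_j$. For independent normal weights, the chance constraint of knapsack $i$ is

$$
\hat a(S)+\Omega_i\sqrt{v(S)}\le b_i, \tag{1}
$$

where $\Omega_i=\Phi^{-1}(\rho_i)$ and $\Phi$ is the standard normal distribution function. Suppose instead that the chance constraint must hold for every distribution with mean $\hat a$ and covariance matrix $\mathrm{diag}(v)$. Then it is equivalent to (1) with $\Omega_i=\sqrt{\rho_i/(1-\rho_i)}$ [3].

We say that $S$ *fits* $i$ if (1) holds, and we call the problem with these constraints **(SOCMKP)**. Its input consists of nonnegative rationals $p_j,\hat a_j,v_j,b_i$ and positive rationals $w_i:=\Omega_i^2$. For a constant $\Gamma$, we assume that

$$
\max_i\Omega_i\le\Gamma\min_i\Omega_i. \tag{2}
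$$

We may also assume that $\hat a(S)<b_i$ whenever $S$ fits $i$. To see this, scale the data so that all $\hat a_j$, $b_i$ and $w_iv_j$ are integers. A set that does not fit $i$ has $\hat a(S)\ge b_i+1$, or has $\hat a(S)\le b_i$ and $w_iv(S)\ge(b_i-\hat a(S))^2+1$. Hence adding $1/(2\max_i b_i+2)$ to every capacity does not change which sets fit.

For a *slope* $\theta>0$, define

$$
s_j(\theta):=\hat a_j+\theta v_j,\qquad s_S(\theta):=\sum_{j\in S}s_j(\theta),\qquad c_i(\theta):=b_i-\frac{w_i}{4\theta}.
$$

The following linearization is standard; see Bertsimas and Sim [1] and Nikolova [17]. It is the continuous counterpart of the decomposition in [20, Theorem 1].

**Lemma 1** *Let $A,V\ge0$. If $A+\theta V\le c_i(\theta)$ for some $\theta>0$, then $A+\sqrt{w_iV}\le b_i$. Conversely, if $A+\sqrt{w_iV}\le b_i$ and $A<b_i$, then $A+\theta V\le c_i(\theta)$ for $\theta=w_i/(2(b_i-A))$.*

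*Proof* The first claim follows from $\theta V+w_i/(4\theta)\ge\sqrt{w_iV}$. In the second, $w_i/(4\theta)=(b_i-A)/2$ and $\theta V\le(b_i-A)/2$. ∎

Number the items and knapsacks so that $v_1\le\dots\le v_n$ and $w_1\ge\dots\ge w_m$. Let $\prec_\theta$ order the items by increasing $s_j(\theta)$ and the knapsacks by decreasing $c_i(\theta)$, with ties broken in favor of the smaller index. For $\theta=\infty$, order the items by index and put $c_i(\infty):=b_i$.

For $j<j'$ and $i<i'$, both $s_{j'}-s_j$ and $c_i-c_{i'}$ are nondecreasing in $\theta$. Hence any two items, or any two knapsacks, satisfy the *single-crossing property*

$$
e<e',\quad e\prec_\theta e',\quad \theta\le\theta'\quad\Longrightarrow\quad e\prec_{\theta'}e'. \tag{3}
$$

The inequality $s_S(\theta)\le c_i(\theta)$ is preserved when items or the knapsack are replaced by earlier ones in $\prec_\theta$.

## 3 Exchanges of items and knapsacks

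In this section, $E$ is a set of items or a set of knapsacks. Each $e\in E$ has a *mass* $y_e\in[0,1]$. We fix a finite nonempty set $\Theta\subset(0,\infty]$, a number $D\ge2$, and $\beta>0$ with $1/\beta$ an integer. A *prefix* of $Q\subseteq E$ is a possibly empty initial segment of $Q$ under $\prec_\theta$ for some $\theta\in\Theta$.

We first cover all prefixes by a bounded number of slightly larger sets. Families of this kind for halfspaces are the containers of Braverman et al. [2]. Property (3) allows a short direct construction.

**Lemma 2** *Let $y(Q)\le D$. In polynomial time, one can find at most $45/\beta^3$ subsets of $Q$, including $Q$, such that every prefix $H$ of $Q$ is contained in one of them, $C$, with $y(C\setminus H)\le\beta D$.*

*Proof* Put $\lambda:=\beta D/4$, and give the pair $\{e,e'\}\subseteq Q$ the weight $y_ey_{e'}$. Let $\iota(\theta)\le D^2/2$ be the total weight of the pairs ordered differently at $\theta$ and at $\min\Theta$. Group the slopes into phases according to $\lfloor\iota(\theta)/\lambda^2\rfloor$. There are at most $8/\beta^2+1$ phases. By (3), the pairs whose order changes within a given phase have total weight less than $\lambda^2$.

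Fix a phase and a slope $\theta_0$ in it. Call $e$ *mobile* if the elements whose order relative to $e$ changes within the phase have mass more than $\lambda$. The mobile elements have total mass at most $2\lambda$. For $l=1,\dots,4/\beta+1$, let $C_l$ consist of the mobile elements and all $e$ with

$$
y(\{e'\in Q: e'\preceq_{\theta_0}e\})\le l\lambda .
$$

Then $y(C_l)\le(l+2)\lambda$, and the last of these sets is $Q$.

Let $H$ be a prefix for a slope in this phase. If $e\in H$ is not mobile, the elements $e'\preceq_{\theta_0}e$ have mass at most $y(H)+\lambda$. Thus $H\subseteq C_l$ for $l=\lceil y(H)/\lambda\rceil+1$, and $y(C_l)\le y(H)+4\lambda$. The total number of sets is at most $(8/\beta^2+1)(4/\beta+1)\le45/\beta^3$. ∎

Cut $E$, in index order, into consecutive *strips* of mass at most $D$, so that every strip but the last has mass at least $D/2$. The *test sets* of a strip are the unions of two of its sets from Lemma 2. A strip has at most $\Lambda:=(45/\beta^3)^2$ test sets, and it is one of them.

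A *slot* is a pair $(\theta,e)$ with a nonnegative demand. Its *owner* is $e$, and it *accepts* every $e'\in E$ with $e'\preceq_\theta e$. An *assignment* sends fractions of elements to slots that accept them. It uses at most one unit of each element and does not exceed any demand.

**Proposition 1** *Consider finitely many slots of two kinds.*

1. *Unit slots have demand one. No element owns two unit slots whose slopes lie in the same connected component of $(0,\infty]\setminus\Theta$.*
2. *Reserved slots have slopes in $\Theta$. Those owned by $e$ have total demand at most $1-y_e$.*

*Let $d(T)$ be the number of unit slots with owners in $T$. Let $\Delta_Q\ge0$ satisfy $d(T)\le y(T)+\Delta_Q$ for every test set $T$ of the strip $Q$. Then one can find in polynomial time an assignment that fills every reserved slot and leaves unfilled a demand of at most*

$$
|\Theta|D+\sum_Q(\Delta_Q+2\beta D). \tag{4}
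$$

*Proof* Fill each reserved slot with its owner, and augment this assignment to a maximum flow. Augmenting paths keep filled slots filled. By the max-flow min-cut theorem, it suffices to prove the following. If $X$ is a set of slots and $A$ is the set of elements accepted by some slot of $X$, then the demand of $X$ exceeds $|A|$ by at most (4).

If $A=E$, the demand is at most $d(E)+|E|-y(E)\le|A|+\sum_Q\Delta_Q$. Assume therefore that $A\ne E$. For $\theta\in\Theta$, let $e(\theta)$ be the first element of $E\setminus A$ under $\prec_\theta$. Put

$$
H(\theta):=\{e: e\prec_\theta e(\theta)\},\qquad H:=\bigcup_{\theta\in\Theta}H(\theta)\subseteq A .
$$

Let $I_e$ be the set of slopes in $(0,\infty]$ at which $e$ precedes every element of $E\setminus A$. By (3), $I_e$ is an interval. Every slot $(\theta,e)\in X$ has $e\in A$ and $\theta\in I_e$. If $e\notin H$, then $I_e$ does not meet $\Theta$. In that case $e$ owns at most one unit slot of $X$ and no reserved slot of $X$. The demand of $X$ is therefore at most

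$$
|A\setminus H|+d(H)+|H|-y(H)=|A|+d(H)-y(H). \tag{5}
$$

We bound $d(H)-y(H)$ strip by strip. At most $|\Theta|$ strips contain an element $e(\theta)$, and each contributes at most $d(Q)\le D+\Delta_Q$.

Let $Q$ be any other strip. Split $\Theta$ into $\Theta^+$ and $\Theta^-$ according to whether the index of $e(\theta)$ is above or below $Q$. Take $e\in H(\theta)\cap Q$. Then $e\prec_\theta e(\theta')$ for every $\theta'\in\Theta$. By (3), we have $e\in H(\theta')$ if $\theta'\in\Theta^+$ and $\theta'\ge\theta$. By the contrapositive of (3), the same holds if $\theta'\in\Theta^-$ and $\theta'\le\theta$.

Thus $H\cap Q$ is the union of at most two prefixes, those at $\max\Theta^+$ and $\min\Theta^-$. It lies in a test set of mass at most $y(H\cap Q)+2\beta D$. So $Q$ contributes at most $\Delta_Q+2\beta D$ to (5). ∎

## 4 Rounding of fractional packings

Now let the ground set be partitioned into at most $J$ *classes*, each consisting only of items or only of knapsacks. A slot accepts only elements of its owner's class.

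A *pattern* $P$ has a slope $\theta_P$, a nonempty set $E_P$ of at most $k$ elements, and a value $\mathrm{val}(P)\in[0,1]$. Its unit slots are $(\theta_P,e)$ for $e\in E_P$. We are given a list of patterns sorted by slope.

A *window* $W$ is a nonempty set of at most $K$ patterns whose sets $E_P$ are pairwise disjoint. Its *span* is the part of the list from its first to its last pattern. For window weights $z_W\ge0$, define

$$
x_P:=\sum_{W\ni P}z_W,\qquad y_e:=\sum_{P:\,e\in E_P}x_P,\qquad X:=\sum_Px_P .
$$

We impose the constraints

$$
\sum_{W:\,P\in\mathrm{span}(W)}z_W\le1\quad\forall P,\qquad\qquad \sum_Wz_W\le1+\frac XK. \tag{6}
$$

Any family of pairwise disjoint patterns gives a solution of (6): cut it into consecutive groups of $K$ patterns, the last possibly smaller.

**Theorem 1** *For all positive integers $k,J$ and all $\alpha\in(0,1)$, there is an integer $K\ge J/\alpha$ with the following property. Let $z$ satisfy (6) and $y\le1$. Let reserved slots be given with at most $g$ distinct slopes, where $g\ge1$, such that those owned by $e$ have total demand at most $1-y_e$. Put $\mu:=X+Kg$. Then one can compute in deterministic polynomial time*

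1. *a multiset $\mathcal S$ of patterns of total value at least $\sum_P\mathrm{val}(P)x_P-\alpha\mu$, and*
2. *an assignment that fills all reserved slots and all but at most $\alpha\mu$ of the demand of the unit slots of $\mathcal S$.*

*Proof* Put $\nu:=2k+J$. Choose $\beta\le\alpha/(3\nu+6k)$ with $1/\beta$ an integer, and let

$$
Z:=\nu\Lambda k/\beta^3,\qquad K:=Z^{2/\beta}.
$$

Then $K\ge J/\alpha$. Note that $\mu\ge K$, $\sum_Wz_W\le\mu/K$, $x_P\le1$ and $\sum_ey_e\le k\mu$.

*Choice of a scale.* For $h=0,\dots,1/\beta$, partition the list into intervals according to the value of $\lfloor Z^{-2h}\sum_{P'\text{ before }P}x_{P'}\rfloor$. Each partition refines the next. Let $y_e(I)$ be the contribution of the interval $I$ to $y_e$, and put

$$
C_h:=\sum_e\ \sum_{I\text{ in partition }h}y_e(I)^2 .
$$

The numbers $C_h$ are nondecreasing and lie in $[0,k\mu]$. Hence $C_{h+1}-C_h\le\beta k\mu$ for some $h<1/\beta$. Fix this $h$. Call the intervals of partition $h$ *blocks* and those of partition $h+1$ *cells*.

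Put $B:=Z^{2h}$ and $D:=ZB$, so that $ZD\le K$. Every block $I$ has $x(I)\le B+1\le2B$, and there are at most $2\mu/(ZD)$ cells. Let $\Theta$ consist of the slopes of the reserved slots and the slope of the first pattern of each cell. Then

$$
J|\Theta|D\le3J\mu/Z\le\beta\mu. \tag{7}
$$

Two patterns whose slopes lie in the same component of $(0,\infty]\setminus\Theta$ belong to the same cell.

*Random selection.* A *piece* is a nonempty intersection of a window $W$ with a block, and it has weight $z_W$. It is *long* if it has more than $B/\beta$ patterns, and *short* otherwise. The long pieces in a block have total weight at most $2\beta$.

Discard the first piece of each window if that piece is short. This decreases $X$ by at most $(\mu/K)(B/\beta)\le\beta\mu$. Let $x'\le x$ and $y'\le y$ be the resulting vectors. Each remaining short piece in a block comes from a window whose span contains the first pattern of the block. By (6), these pieces have total weight at most one.

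We perform the following experiments independently.

- For each block, select at most one of its remaining short pieces, each with probability equal to its weight.
- For each pattern, select it with probability equal to the total weight of the long pieces containing it.

Let $\mathcal S$ be the multiset of selected patterns. The expected multiplicity of $P$ is $x'_P$, and each experiment selects at most $B/\beta$ patterns.

*Collisions.* A *collision* is a pair of unit slots of $\mathcal S$ with the same owner whose patterns lie in the same cell. The two slots come from different experiments. The expected number of collisions between different blocks is at most $C_{h+1}-C_h\le\beta k\mu$.

A collision within a block $I$ involves an experiment of the second kind. A window uses an element $e$ at most once, so these experiments create in expectation at most $2\beta$ slots owned by $e$ in $I$. The expected number of such collisions is therefore at most $\sum_{e,I}2\beta y_e(I)\le2\beta k\mu$. Thus the number $\Psi_1$ of collisions satisfies $\mathrm E\Psi_1\le3\beta k\mu$.

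*Deviations.* Form the strips and test sets of each class, using the masses $y'$. There are at most $2k\mu/D+J\le\nu\mu/D$ strips in total. Let $d(T)$ count the unit slots of $\mathcal S$ with owners in $T$, and define

$$
\Psi_2:=\frac1{\beta D}\sum_Q\ \sum_{T\text{ test set of }Q}\big(d(T)-y'(T)\big)^2,\qquad
\Psi_3:=\frac1{\beta\mu}\Big(\mathrm{val}(\mathcal S)-\sum_P\mathrm{val}(P)x'_P\Big)^2 .
$$

A sum of independent variables with values in $[0,c]$ has variance at most $c$ times its mean. Hence

$$
\mathrm E\Psi_2\le\frac1{\beta D}\cdot\frac{\nu\mu}D\cdot\Lambda\cdot\frac{kBD}\beta=\beta\mu,\qquad
\mathrm E\Psi_3\le\frac B{\beta^2}\le\beta\mu .
$$

The sum $\Psi_1+\Psi_2+\Psi_3$ is a quadratic polynomial in the indicators of the outcomes, so its conditional expectations can be computed in polynomial time. Fixing the experiments one at a time, we find an outcome with

$$
\Psi_1+\Psi_2+\Psi_3\le5\beta k\mu .
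$$

*The two conclusions.* We use $|t|\le c+t^2/c$ for $c>0$. It gives

$$
\mathrm{val}(\mathcal S)\ge\sum_P\mathrm{val}(P)x_P-2\beta\mu-\Psi_3 ,
$$

which proves the first conclusion because $7\beta k\le\alpha$. It also shows that the numbers $\Delta_Q:=\max_T|d(T)-y'(T)|$ satisfy $\sum_Q\Delta_Q\le\beta\nu\mu+\Psi_2$.

Delete one slot from each collision, and apply Proposition 1 to each class. By (7), the unfilled demand, including the deleted slots, is at most

$$
\Psi_1+\beta\mu+(\beta\nu\mu+\Psi_2)+2\beta\nu\mu\le\beta(3\nu+6k)\mu\le\alpha\mu. \qquad ∎
$$

## 5 A linear program for the second-order cone-constrained multiple knapsack problem

Theorem 1 handles knapsacks that hold few items of comparable profit. We now show that everything else can be represented by reserved slots. Geometric grouping of knapsacks, and guessing a constant amount of information for each of logarithmically many groups, are ideas of Chekuri and Khanna [4]; see also Fairstein et al. [7]. We also use the shifting technique of Hochbaum and Maass [12].

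Let $\varepsilon=1/\kappa$, where $\kappa$ is a multiple of $104$. Delete the items that have zero profit or fit no knapsack, and round the profits down to powers of $1+\varepsilon$. Let $\mathrm{OPT}$ be the optimal value after rounding.

Divide the knapsacks into at most $q:=1+\lfloor\log_{1+\varepsilon}\Gamma^2\rfloor$ *families*, within each of which the $w_i$ differ by a factor of at most $1+\varepsilon$. This is where (2) is used. The *rank* of a knapsack is its position in its family under $\prec_\infty$, so capacities are nonincreasing in rank. Define

$$
k:=2\kappa^2,\qquad \varphi:=k\kappa,\qquad \alpha:=\frac{\varepsilon}{4k\varphi^\kappa},\qquad J:=q+1+\lceil\log_{1+\varepsilon}\varphi^\kappa\rceil .
$$

Let $K$ be given by Theorem 1 for $k+1$, $J$ and $\alpha$.

### 5.1 Knapsacks with slack

Consider a knapsack with parameters $(b,w)$. For $l=1,\dots,\kappa+1$, put $\theta^l:=w/(2l\varepsilon b)$, so that $c(\theta^l)=(1-l\varepsilon/2)b$. A *shape* consists of a slope $\theta^l$ and the following compartments.

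- There are at most $k$ *single compartments*, whose capacities are multiples of $\varepsilon b/k$. Each holds one item, and admits $j$ if $s_j(\theta^l)$ is at most its capacity.
- There is one *bulk compartment*, whose capacity is a multiple of $\varepsilon b$. It admits $j$ if $s_j(\theta^l)\le\varepsilon b$, and it holds admitted items up to its capacity.

The capacities must add up to at most $c(\theta^l)-\varepsilon b$. By Lemma 1, the contents of a shape fit the knapsack even if the bulk compartment receives one extra admitted item. The number $L$ of shapes depends only on $\varepsilon$.

Put $\xi_j:=\hat a_j/b$, $\zeta_j:=wv_j/b^2$ and $\omega_j:=\xi_j+\zeta_j$. Call $j$ *small* if $\omega_j\le\varepsilon^2$.

**Lemma 3** *Let $S$ fit a knapsack $i$ with $b_i\le b$ and $w_i\ge w/(1+\varepsilon)$. There is a set $S'\subseteq S$ of small items with $\omega(S')\le13\varepsilon$ such that $S\setminus S'$ has at most $k$ items or can be placed in a shape. The union of any $\kappa/52$ such sets $S'$ can be placed in a shape.*

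*Proof* We have $\xi(S)+\sqrt{\zeta(S)/(1+\varepsilon)}\le1$. Hence $\omega(S)\le2$ and $\xi(S)+\sqrt{\zeta(S)}\le1+\varepsilon/2$. In particular, at most $k$ items of $S$ are not small. If the small items have total $\omega$ at most $12\varepsilon$, let $S'$ consist of all of them.

Otherwise, choose $S'$ with $12\varepsilon<\omega(S')\le13\varepsilon$, and let $l:=\max\{1,\lceil\sqrt{\zeta(S)}/\varepsilon\rceil\}\le\kappa+1$. Then

$$
\frac{\omega_j}3\le\frac{s_j(\theta^l)}b=\xi_j+\frac{\zeta_j}{2l\varepsilon}\le\frac{\omega_j}\varepsilon,\qquad
\frac{s_S(\theta^l)}b+\frac{l\varepsilon}2\le\xi(S)+\sqrt{\zeta(S)}+\frac\varepsilon2\le1+\varepsilon .
$$

Thus the bulk compartment admits all small items, and $s_{S\setminus S'}(\theta^l)\le c(\theta^l)-3\varepsilon b$. Rounding up to permitted capacities costs at most $\varepsilon b$ for the single compartments and $\varepsilon b$ for the bulk compartment. This gives a shape.

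For the last claim, take $l=\kappa$ and a bulk compartment of capacity $b/4$, and use $s_j(\theta^\kappa)\le\omega_jb$. ∎

### 5.2 Guesses

Define

$$
c_0:=2+q+q(\kappa+1)\big(1+\log_{1+\varepsilon}(\kappa^2\varphi^\kappa)\big),\qquad
R:=\big\lceil\max\{\kappa^2L,\ \kappa(q+1),\ 8\kappa c_0K\}\big\rceil .
$$

All constants so far depend only on $\varepsilon$ and $\Gamma$. A *guess* has three parts.

**First part.** We choose

$$
U\in\{2^l\max_jp_j:0\le l\le\lceil\log_2n\rceil\},\qquad m_0\in\{1,R,\dots,R^{\kappa-1}\},\qquad o\in\{0,\dots,\kappa-1\}.
$$

Put $r_0:=Rm_0$, $n_h:=\lceil\varepsilon r_h\rceil$ and $r_{h+1}:=r_h+n_h$. Then

$$
\varepsilon n_h\ge L\ge1,\qquad (1+\varepsilon)r_h\le r_{h+1}\le(1+2\varepsilon)r_h,\qquad (q+1)m_0\le\varepsilon r_0. \tag{8}
$$

*Band* $h$ of a family consists of its knapsacks with ranks in $[r_h,r_{h+1})$. The *type* of a nonempty band is the knapsack $(b,w)$, where $b$ is the capacity at rank $r_h$ and $w$ is the largest $w_i$ in the family. A set that fits the type fits every knapsack of the family with rank at most $r_h$. Lemma 3 applies to the type and to any knapsack of its band.

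An item $j$ is *free* if it fits by itself the type of some band $h$ with $p_j\ge U/(\varepsilon^2r_h)$. Each free item receives its own copy of one such type. Let $F$ be the set of free items.

**Second part.** We choose a set $M_0$ of at most $(q+1)m_0$ knapsacks. For each $i\in M_0$, we choose a set $G_i$ of at most $\kappa$ non-free items and a number $A_i\in\{l\varepsilon\hat a_j: j\in N,\ 0\le l\le n\kappa\}$. Knapsack $i$ receives $G_i$ and a *residual compartment* with slope and capacity

$$
\theta_i:=\frac{w_i}{2(b_i-\hat a(G_i)-A_i)},\qquad c_i(\theta_i)-s_{G_i}(\theta_i).
$$

This compartment admits the items of profit at most $\varepsilon p(G_i)$. We require the sets $G_i$ to be disjoint, the denominators to be positive and the capacities to be nonnegative. Put $G:=\bigcup_iG_i$.

**Third part.** For each type, of band $h$, and each shape, we choose a number of copies with that shape. The number is a multiple of $\lfloor\varepsilon n_h/L\rfloor$ and is at most $n_h$.

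Each of these numbers has at most $2\kappa L+1$ possible values, and there are $O(\log m)$ types. Hence the number of guesses is polynomial.

### 5.3 The linear program

From now on, only items outside $F\cup G$ are assigned. Consider the profit intervals

$$
\big(\varphi^{-l-1}U/r_0,\ \varphi^{-l}U/r_0\big],\qquad l=0,1,\dots,
$$

and skip those with $l\equiv o\pmod\kappa$. The items with profits in a maximal run of unskipped intervals form a *tier*. Number the nonempty tiers in order of decreasing profit. If the run of tier $t$ starts at $l_t$, put $\pi_t:=\varphi^{-l_t}U/r_0$. The profits in tier $t$ lie in $(\varphi^{-\kappa}\pi_t,\pi_t]$, and

$$
p_{j'}\le\varphi^{-(t'-t)}p_j\qquad\text{for $j$ in tier $t$ and $j'$ in tier $t'>t$}. \tag{9}
$$

A pattern $P$ of tier $t$ consists of a knapsack $i\notin M_0$ and a nonempty set $S_P$ of at most $k$ items of the tier that fits $i$. Its slope is $w_i/(2(b_i-\hat a(S_P)))$, and its value is $p(S_P)/(k\pi_t)$.

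Each tier has its own window variables. As in Section 4, they define $y_j$ for its items and $y_i^t$ for the knapsacks. We put $y_j:=0$ for items in no tier, and $y_i^t:=0$ for $i\in M_0$. For each compartment $u$, with slope $\theta_u$ and capacity $C_u$, there is a variable $f_{uj}$ for each item $j$ that it admits.

For a nonempty band $h$ of a family $\mathcal F$, let $N_{\mathcal Fh}$ be the number of copies of the types of bands $0,\dots,h$ of $\mathcal F$, including the copies for free items. The linear program is

$$
\begin{aligned}
\textbf{(LP)}\quad\text{maximize}\ \ &\sum_jp_j\Big(y_j+\sum_uf_{uj}\Big)\\
\text{subject to}\ \ &\text{constraints (6)} &&\text{for each tier},\\
&y_j+\sum_uf_{uj}\le1,\qquad y_i^t\le1 &&\forall j,i,t,\\
&\sum_jf_{uj}\le1 &&\text{for single }u,\\
&\sum_js_j(\theta_u)f_{uj}\le C_u &&\text{for bulk and residual }u,\\
&\sum_t\ \sum_{i\in\mathcal F:\,\mathrm{rank}(i)\le r_h}y_i^t\le r_h-|M_0|-N_{\mathcal Fh} &&\text{for each nonempty band},\qquad(10)\\
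&z,f\ge0 .
\end{aligned}
$$

It has polynomial size because $k$ and $K$ are constants. If it is feasible, let $V^*$ be its optimal value plus $p(F)+p(G)$.

**Proposition 2** *For some guess with $U\le2\,\mathrm{OPT}$, the program* **(LP)** *is feasible and $V^*\ge(1-65\varepsilon)\mathrm{OPT}$.*

*Proof* Choose $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. We modify an optimal solution $(S_i)$ in five steps.

*Step 1.* Give each nonempty knapsack the score $\min\{\mathrm{rank}(i),\ U/\max_{j\in S_i}p_j\}$. For one of the $\kappa$ choices of $m_0$, the knapsacks with scores in $[m_0,Rm_0)$ hold a profit of at most $\varepsilon\,\mathrm{OPT}$. Empty them.

Let $M_0$ consist of the knapsacks with scores below $m_0$. Fewer than $m_0$ packed items have profit above $U/m_0$, so $|M_0|\le(q+1)m_0$. Every other nonempty knapsack lies in a band and holds only items of profit at most $U/r_0$.

*Step 2.* In each band $h$, keep only the $\lfloor(1-60\varepsilon)n_h\rfloor$ most profitable sets. By (8), this loses at most $61\varepsilon\,\mathrm{OPT}$ in total. Move all free items to their own copies.

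A type of band $h$ receives at most $\varepsilon^2r_h\le\varepsilon n_h$ free items. Otherwise, $\lfloor\varepsilon^2r_h\rfloor+1$ of them could be packed separately in knapsacks of rank at most $r_h$, with a profit above $U$.

*Step 3.* Apply Lemma 3 to each set kept in a band. If the remainder $S\setminus S'$ has at most $k$ items, leave it in its knapsack and call it *tight*. Otherwise, move it to a shaped copy of the type. The sets $S'$ of the band need at most $52\varepsilon n_h+1\le53\varepsilon n_h$ further copies. Rounding the numbers of copies up to permitted multiples adds at most $\varepsilon n_h$.

The band now accounts for at most $(1-5\varepsilon)n_h$ tight sets and copies, including those for free items. By (8), bands $0,\dots,h$ of a family account for at most $(1-5\varepsilon)r_{h+1}\le(1-3\varepsilon)r_h$. Since $|M_0|\le\varepsilon r_h$, this gives (10).

*Step 4.* Choose $o$ so that the items of tight sets in skipped intervals have profit at most $\varepsilon\,\mathrm{OPT}$, and delete these items. In each tight set, keep only the items of its first tier. By (9), this loses at most a fraction $k/\varphi=\varepsilon$ of its profit. The nonempty tight sets, with their knapsacks, are now pairwise disjoint patterns. They give a solution of (6) in each tier.

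*Step 5.* For $i\in M_0$, let $G_i$ consist of the $\kappa$ most profitable items of $S_i$, or all of them if there are fewer. The residual compartment admits every item of $T_i:=S_i\setminus G_i$.

Obtain $A_i$ by rounding $\hat a(T_i)$ down to a multiple of $\varepsilon\max_{j\in T_i}\hat a_j$. Then $A_i=\lambda\hat a(T_i)$ with $1-\varepsilon\le\lambda\le1$. If $\hat a(T_i)=0$, take $A_i=0$ and $\lambda=1$. Lemma 1, with $A=\hat a(G_i)+A_i$ and $V=v(G_i)+\lambda v(T_i)$, shows that the compartment can hold a fraction $\lambda$ of each item of $T_i$. This loses at most $\varepsilon\,\mathrm{OPT}$.

We have constructed a feasible solution of **(LP)**, and the total loss is at most $(1+61+2+1)\varepsilon\,\mathrm{OPT}$. ∎

## 6 An approximation scheme for the second-order cone-constrained multiple knapsack problem

**Proposition 3** *For every guess for which* **(LP)** *is feasible, one can compute in polynomial time a feasible solution of* **(SOCMKP)** *with profit at least*

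$$
(1-2\varepsilon)\big((1-\varepsilon)V^*-\varepsilon U/2\big).
$$

*Proof* Take an optimal solution of **(LP)**.

*Rounding a tier.* We apply Theorem 1 to each tier $t$ separately. The ground set consists of the items of the tier, classified by profit, and the knapsacks outside $M_0$, classified by family. There are at most $J$ classes. We use two kinds of reserved slots:

- a slot $(\theta_u,j)$ with demand $f_{uj}$, for each item $j$ of the tier and each $u$ with $f_{uj}>0$;
- a slot $(\infty,i)$ with demand $1-y_i^t$, for each knapsack $i\notin M_0$.

Let $g_t$ be the number of distinct slopes of these slots, counting $\infty$. Let $X_t$ be the sum of the $x_P$ in the tier, and put $\mu_t:=X_t+Kg_t$. Theorem 1 returns patterns $\mathcal S_t$ and an assignment.

In each compartment, replace the fraction $f_{uj}$ by the contents of the corresponding reserved slot. The replacing items have the same profit and are no larger at the slope $\theta_u$. Hence they are admitted, the constraint of the compartment still holds, and its profit is unchanged.

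*Assigning knapsacks.* Let $\Pi$ be an initial segment, in rank order, of a class of knapsacks. The reserved slots owned by $\Pi$ have total demand $|\Pi|-y^t(\Pi)$ and accept only members of $\Pi$. Since they are filled, the unit slots use at most $y^t(\Pi)$ units of $\Pi$.

Matching under the nested upper bounds $\lceil y^t(\Pi)\rceil$ is a network flow problem with integer capacities. We can therefore give distinct accepted knapsacks to all but at most $\alpha\mu_t$ patterns of $\mathcal S_t$, within these bounds. In each family, release the assigned knapsack of smallest rank. Now at most $y^t(\Pi)$ knapsacks of each $\Pi$ are used. Discard the patterns without a knapsack. There are at most $\alpha\mu_t+q\le2\alpha\mu_t$ of them, because $\mu_t\ge K\ge J/\alpha$.

*The loss so far.* Tier $t$ loses at most $\alpha\mu_tk\pi_t$ in the selection of patterns, $\alpha\mu_t\pi_t$ through unfilled item slots, and $2\alpha\mu_tk\pi_t$ through discarded patterns. The sum is at most

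$$
4\alpha k\pi_t\mu_t\le\varepsilon\varphi^{-\kappa}\pi_tX_t+Kg_t\pi_t. \tag{11}
$$

Every pattern of the tier has profit above $\varphi^{-\kappa}\pi_t$. So the first terms on the right of (11) add up to at most $\varepsilon$ times the optimal value of **(LP)**.

To bound $g_t$, suppose that a compartment in a copy for band $h$ admits an item $j$ of tier $t$. Then $j$ fits that type by itself. As $j$ is not free,

$$
r_h<\kappa^2U/p_j<\kappa^2\varphi^{\kappa+l_t}r_0 .
$$

Each type has $\kappa+1$ slopes, so (8) gives

$$
g_t\le1+(q+1)m_0+q(\kappa+1)\big(1+\log_{1+\varepsilon}(\kappa^2\varphi^{\kappa+l_t})\big)\le c_0m_0(1+l_t).
$$

The numbers $l_t$ are distinct and $\varphi\ge2$. Therefore

$$
\sum_tKg_t\pi_t\le\frac{Kc_0m_0U}{r_0}\sum_{l\ge0}(1+l)2^{-l}=\frac{4Kc_0U}R\le\frac{\varepsilon U}2 .
$$

*Assigning items.* We make the assignment of items integral by the method of Shmoys and Tardos [22]. In each bulk or residual compartment $u$, sort the fractions by nonincreasing $s_j(\theta_u)$. Cut them into consecutive portions of total amount one, the last possibly smaller.

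We now have a fractional bipartite matching of the items to the portions, the single compartments and the item slots of the remaining patterns. Compute an integral matching in its support with at least the same profit.

An item matched to a portion other than the first has size at most the fractional load of the preceding portion. Thus a bulk or residual compartment respects its capacity once the item of its first portion is removed. In a bulk compartment we keep this item, since the shape leaves room for it. In the residual compartment of $i\in M_0$ we discard it, which loses at most $\varepsilon p(G_i)$. The total profit, including $F$ and $G$, is now at least $(1-\varepsilon)V^*-\varepsilon U/2$.

The items in the slots of a pattern $P$ fit the knapsack assigned to $P$. This follows from Lemma 1, because each element is either the owner of its slot or precedes the owner in $\prec_{\theta_P}$.

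*Combining the tiers.* A knapsack may have received one set from each of several tiers. Keep only its first nonempty set. By (9), the other sets have profit at most $k\sum_{d\ge1}\varphi^{-d}\le2\varepsilon$ times that of the set kept.

Finally, consider a nonempty band $h$ of a family $\mathcal F$. Each tier uses at most $y^t(\Pi)$ knapsacks of every initial segment $\Pi$. By (10), at least $N_{\mathcal Fh}$ knapsacks of $\mathcal F\setminus M_0$ with rank at most $r_h$ are still empty. Taking the bands in increasing order, we can move the contents of every copy to its own knapsack of rank at most $r_h$, which it fits. ∎

The method is summarized below.

> **Algorithm 1** Approximation scheme for **(SOCMKP)**
>
> 1. Preprocess the instance as in Sections 2 and 5.
> 2. For each guess of Section 5.2, solve **(LP)**.
> 3. Whenever **(LP)** is feasible, round its optimal solution by Proposition 3.
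> 4. Return the most profitable solution found.

**Theorem 2** *For every fixed $\Gamma\ge1$ and $\delta>0$, there is a deterministic polynomial-time algorithm with the following guarantee. For every instance of* **(SOCMKP)** *satisfying (2), it returns a solution that satisfies all constraints (1) and has at least $1-\delta$ times the optimal profit.*

*Proof* Run Algorithm 1 with $\varepsilon\le\delta/70$. There are polynomially many guesses, and each is processed in polynomial time. By Propositions 2 and 3, the profit is at least

$$
(1-2\varepsilon)\big((1-\varepsilon)(1-65\varepsilon)-\varepsilon\big)\mathrm{OPT}\ge(1-69\varepsilon)\mathrm{OPT}.
$$

The initial rounding of profits loses a further factor of at most $1+\varepsilon$. ∎

The reformulations in Section 2 give the following consequence.

**Corollary 1** *Suppose that the confidence levels are all equal and lie in $(1/2,1)$, or that they lie in a fixed closed subinterval of $(1/2,1)$. Let them be specified by rational values of $\Omega_i^2$. Then* **(CMKP)** *with independent normal weights has a PTAS. So does its distributionally robust version with given means and a given diagonal covariance matrix.*

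## 7 Inapproximability for correlated weights

Suppose that the weights are jointly normal and that every two of them have correlation $\gamma$. The chance constraint becomes

$$
\hat a(S)+\Omega\sqrt{(1-\gamma)\,v(S)+\gamma\,\sigma(S)^2}\le b. \tag{12}
$$

Theorem 2 covers $\gamma=0$, and $\gamma=1$ gives the ordinary MKP. We show that every fixed rational value in between is hard.

We use the following theorem of Petrank [18]. There is a constant $\delta_0>0$ such that, for a set of triples in the product of three disjoint $m$-element sets, it is NP-hard to distinguish two cases: there are $m$ pairwise disjoint triples, or there are at most $(1-\delta_0)m$.

**Theorem 3** *Fix rationals $\gamma\in(0,1)$ and $\Omega>0$. Unless P = NP, the multiple knapsack problem with constraints (12) has no PTAS, even with identical knapsacks.*

*Proof* By scaling the standard deviations, we may take $\Omega=1$. We encode the triples as in Woeginger [23]. Put $d:=32(m+1)$ and $B:=d^4+15$. Label the $i$-th elements of the three sets by $id+1$, $id^2+2$ and $id^3+4$, respectively. Label the triple $(i_1,i_2,i_3)$ by $d^4-i_1d-i_2d^2-i_3d^3+8$.

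If four labels add up to $B$, reduction modulo $d$ shows that there is one of each kind. Comparing digits then shows that they belong to a triple and its three elements. Conversely, such four labels add up to $B$.

Let $\eta:=c\gamma(1-\gamma)/B^3$ for a sufficiently small absolute rational constant $c>0$. For each label $t$, create a *regular* item with

$$
p=1,\qquad \sigma=\eta t,\qquad \hat a=1-\gamma\eta t-\frac{\eta^2}2\big((1-\gamma)t^2+2\gamma(1-\gamma)Bt\big).
$$

Add $m$ *anchor* items with $p=6$, $\sigma=1$ and $\hat a=4$. There are $m$ knapsacks of capacity

$$
b=9+\frac{\eta^2}2\gamma(1-\gamma)\Big(\frac12-B^2\Big).
$$

The regular items have means in $(0.99,1)$, and $b<9$. Hence a knapsack cannot hold two anchors, or ten regular items, or an anchor and five regular items. Its profit is therefore at most $9$, unless it holds an anchor and four regular items, which give profit $10$.

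Consider an anchor and four regular items whose labels have sum $T$ and sum of squares $Q$. Their standard deviation is

$$
\sqrt{1+2\gamma\eta T+\eta^2\big((1-\gamma)Q+\gamma T^2\big)}
=1+\gamma\eta T+\frac{\eta^2}2\big((1-\gamma)Q+\gamma(1-\gamma)T^2\big)+O(\eta^3B^3),
$$

with an absolute implied constant. The left-hand side of (12) minus $b$ therefore equals

$$
\frac{\eta^2}2\gamma(1-\gamma)\Big((T-B)^2-\frac12+O(c)\Big).
$$

For small $c$, the five items fit if and only if $T=B$.

The knapsacks of profit $10$ thus correspond to pairwise disjoint triples. The optimal value is $10m$ in the first case of Petrank's theorem, and at most $(10-\delta_0)m$ in the second. ∎

## 8 Conclusion

We gave a PTAS for the second-order cone-constrained multiple knapsack problem with a diagonal covariance matrix and safety factors within a constant ratio. It allows any number of knapsacks with arbitrary capacities, and it satisfies every constraint exactly. The problem contains the MKP, so a fully polynomial scheme would imply P = NP. A common fixed correlation strictly between zero and one already rules out a PTAS unless P = NP.

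Two questions remain. We have not removed assumption (2), which bounds the number of knapsacks that must be guessed individually. Also, the exponent in the running time is very large, so the scheme is not a practical method. It is open whether the exponent can be made independent of the accuracy, as it can for the MKP.

## References

1. Bertsimas, D., Sim, M.: Robust discrete optimization under ellipsoidal uncertainty sets. Technical report, MIT (2004)
2. Braverman, M., Kol, G., Moran, S., Saxena, R.R.: Near optimal distributed learning of halfspaces for two parties. In: COLT (2021)
3. Calafiore, G.C., El Ghaoui, L.: On distributionally robust chance-constrained linear programs. J. Optim. Theory Appl. 130 (2006)
4. Chekuri, C., Khanna, S.: A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35 (2005)
5. Cohen, M.C., Keller, P.W., Mirrokni, V., Zadimoghaddam, M.: Overcommitment in cloud services: bin packing with chance constraints. Manag. Sci. 65 (2019)
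6. De, A.: Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. In: SODA (2018)
7. Fairstein, Y., Kulik, A., Naor, J., Raz, D., Shachnai, H.: A $(1-e^{-1}-\varepsilon)$-approximation for the monotone submodular multiple knapsack problem. In: ESA (2020)
8. Fleischer, L., Goemans, M.X., Mirrokni, V.S., Sviridenko, M.: Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res. 36 (2011)
9. Goel, A., Indyk, P.: Stochastic load balancing and related problems. In: FOCS (1999)
10. Goyal, V., Ravi, R.: A PTAS for the chance-constrained knapsack problem with random item sizes. Oper. Res. Lett. 38 (2010)
11. Han, J., Lee, K., Lee, C., Choi, K.S., Park, S.: Robust optimization approach for a chance-constrained binary knapsack problem. Math. Program. 157 (2016)
12. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32 (1985)
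13. Jansen, K.: Parameterized approximation scheme for the multiple knapsack problem. SIAM J. Comput. 39 (2009)
14. Kellerer, H.: A polynomial time approximation scheme for the multiple knapsack problem. In: RANDOM-APPROX (1999)
15. Kim, J., Lee, K.: Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem. arXiv:2403.06686 (2024)
16. Kleinberg, J., Rabani, Y., Tardos, É.: Allocating bandwidth for bursty connections. SIAM J. Comput. 30 (2000)
17. Nikolova, E.: Approximation algorithms for reliable stochastic combinatorial optimization. In: APPROX-RANDOM (2010)
18. Petrank, E.: The hardness of approximation: gap location. Comput. Complex. 4 (1994)
19. Ray, A.: There is no APTAS for 2-dimensional vector bin packing: revisited. Inf. Process. Lett. 183 (2024)
20. Ryu, J., Park, S.: Robust solutions for stochastic and distributionally robust chance-constrained binary knapsack problems. arXiv:2105.11875 (2021)
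21. Shabtai, G., Raz, D., Shavitt, Y.: A relaxed FPTAS for chance-constrained knapsack. In: ISAAC (2018)
22. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. 62 (1993)
23. Woeginger, G.J.: There is no asymptotic PTAS for two-dimensional vector packing. Inf. Process. Lett. 64 (1997)
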